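# Computing the Newton-step without pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Todorov (2021) showed that a function whose computational graph has a tree-decomposition of width $\tau$ and size $m$ admits a Newton-step in $O(m\tau^3)$ operations. We give a short, self-contained proof. The main difficulty is that elimination on the associated KKT matrix can meet zero pivots. We add a formal $\varepsilon$ to the diagonal, run ordinary Gaussian elimination, and discard all terms of order $\varepsilon^2$ and higher. No pivot vanishes, each computed entry has three coefficients, and the constant term of the output is an exact solution. No convexity, rank or nonsingularity assumption is needed.

## 1. Introduction

A function with a sparse computational graph can have a dense Hessian. In optimal control it has long been known that the Newton-step can still be found in time linear in the horizon (Pantoja, 1988; Wright, 1990; Christianson, 1999). Griewank (1990) proposed solving a sparse extended system for general programs, and Rahimi (2026) takes a similar approach to layered networks.

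Srinivasan and Todorov (2015; 2021) treat arbitrary graphs in two steps. They identify the Newton-step with a step of *Sequential Quadratic Programming* (SQP). They then bound the cost of the resulting KKT system in terms of tree-width.

The second step would be classical for a positive definite matrix (Rose, 1970). A KKT matrix is indefinite, however, and exchanging rows to avoid a zero pivot can destroy sparsity. Existing proofs therefore adapt the elimination to the data, and must then show that the adapted elimination stays sparse.

This paper keeps the classical elimination and changes the scalars. Both correctness and the constant cost of a scalar operation follow from one fact: for real symmetric $S$, the matrix $(S+\varepsilon I)^{-1}$ has at most a simple pole at $\varepsilon=0$.

## 2. Problem setup

### 2.1. Computational graph

Each vertex $v$ of a directed acyclic graph $\mathcal G$ carries a state $X_v$ in an open subset of $\mathbb R^{n_v}$. Write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for its parents and children, and call $\{v\}\cup\mathrm{pa}(v)$ its *family*. Parentless vertices are *inputs*. Split $X=(u,y)$ into input and non-input states, and put $N=\sum_v n_v$.

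We are given $C^2$ *local functions* $\Phi_v$ and $\ell_v$. The forward pass $X_v\leftarrow\Phi_v(X_{\mathrm{pa}(v)})$ over the non-inputs determines $y=y(u)$. The objective is

$$
f(u)=F(u,y(u)),\qquad F(X)=\sum_v \ell_v(X_v,X_{\mathrm{pa}(v)}).
$$

A *Newton-step* at $u$ is any solution $d$ of $\nabla^2f(u)\,d=-\nabla f(u)$.

**Cost model.** Exact real arithmetic and zero tests have unit cost. The values and the first two derivatives of the local functions at the current point are given.

### 2.2. Motivation

Substituting the assignments into $F$ destroys its sparsity. Keeping them as constraints $h_v(X)=\Phi_v(X_{\mathrm{pa}(v)})-X_v=0$ preserves it, since every term of the Lagrangian

$$
\mathcal L(u,y,\lambda)=F(X)+\sum_{v\text{ non-input}}\lambda_v^{\mathsf T}h_v(X)
$$

involves a single family. An *SQP step* is a solution $z=(\delta u,\delta y,\delta\lambda)$ of the KKT system

$$
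Kz=-\nabla\mathcal L,\qquad
K=\nabla^2\mathcal L=\begin{bmatrix}\nabla_X^2\mathcal L&(\partial_Xh)^{\mathsf T}\\ \partial_Xh&0\end{bmatrix}.\tag{1}
$$

Using $\lambda+\delta\lambda$ as the unknown in place of $\delta\lambda$ gives equation (8) of Srinivasan and Todorov (2021).

## 3. Graphical Newton

Reverse-mode *Automatic Differentiation* (AD) visits the non-inputs, children first, and sets

$$
\lambda_v=\nabla_vF+\sum_{c\in\mathrm{ch}(v)}(\partial_v\Phi_c)^{\mathsf T}\lambda_c.\tag{2}
$$

The first theorem of Srinivasan and Todorov concerns this choice of multipliers.

**Theorem 1 (Newton direction).** *Let $y=y(u)$, and let $\lambda$ be given by (2). Then $z\mapsto\delta u$ is a bijection from the solutions of (1) to the Newton-steps at $u$.*

*Proof.* See Appendix A.

> **Algorithm 1: Newton-step**
>
> 1. Compute $y$ by the forward pass and $\lambda$ by (2).
> 2. Assemble and solve (1).
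> 3. Return $\delta u$.

### 3.1. KKT complexity

A *tree-decomposition* of a collection of sets is a tree whose nodes $t$ carry *bags* $\chi(t)$. Each set must lie in some bag, and the bags containing any given element must form a non-empty subtree. Its size $m$ is the number of bags.

For $\mathcal G$ the sets are the families, so the decomposition is one of the moralized graph. Its width is $\tau\ge1$, where each bag holds at most $\tau+1$ scalar coordinates. These conventions agree with Appendix B of Srinivasan and Todorov (2021). Covering only the arcs would not suffice, since every function is computed by a star.

**Theorem 2 (KKT tree-width).** *Given such a decomposition and any $(X,\lambda)$, one can solve (1), or find that it has no solution, in time*

$$
O(m\tau+N\tau^2)\subseteq O(m\tau^3).
$$

*Hence Algorithm 1 finds a Newton-step within this time whenever one exists.*

*Proof.* See Appendix B.

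The solver works with rational functions of an indeterminate $\varepsilon$. For such a function $a$, let $\lfloor a\rfloor$ be its Laurent expansion at $0$ with all terms of degree $2$ or more deleted.

> **Algorithm 2: Truncated elimination**
>
> **Input:** a real symmetric $n\times n$ matrix $K$ and $b\in\mathbb R^n$. Put $A=[\,K+\varepsilon I\mid b\,]$.
>
> 1. For $k=1,\dots,n$ and $j=k,\dots,n+1$, set
> $$U_{kj}=\Big\lfloor A_{kj}-\sum_{i<k}\frac{U_{ik}U_{ij}}{U_{ii}}\Big\rfloor.\tag{3}$$
> 2. For $k=n,\dots,1$, set
> $$\zeta_k=\Big\lfloor \frac{1}{U_{kk}}\Big(U_{k,n+1}-\sum_{k<j\le n}U_{kj}\zeta_j\Big)\Big\rfloor.\tag{4}$$
> 3. Return the coefficient $z$ of $\varepsilon^0$ in $\zeta$.

Bounds of this kind are known, and Table 1 lists the devices used to obtain them. Algorithm 2 needs none of these devices. It uses the decomposition as given, in an order fixed before any entry is read.

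**Table 1.** Treatment of singular pivots in tree-width bounds.

| Work | Device |
|---|---|
| Srinivasan & Todorov (2021); for convex problems, Khoshfetrat Pakazad et al. (2015) | Ranks computed in each bag, and leftover constraints passed to the parent |
| Fomin et al. (2018) | Vertex splitting, followed by a pivoting scheme for tree-partitions |
| Fürer et al. (2021) | Nice decompositions, and a buffer of postponed rows kept in echelon form |
| Solomonik (2025) | Rank-revealing LU and a null-space method |

The last three works apply over general fields, as does the $O(n\tau^2)$ solver of Fürer et al. (2025). Solomonik also exploits fast matrix multiplication. Our contribution is the proof, not the bound.

The ingredients have precedents. Vanderbei (1995) showed that quasidefinite matrices, which arise from regularizing convex KKT systems, can be factored in any order. El-Mikkawy (2004) replaces zero pivots by a symbol, and Sergeyev (2012) replaces them by an infinitesimal. Edelman and Holy (2026) enlarge the scalars in a different way to factor arbitrary symmetric matrices. We treat truncation as a perturbation of the input, which is the backward error analysis of Wilkinson (1961).

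A symbolic perturbation alone does not give Theorem 2, because the degrees of the entries can grow with $n$. The point that appears to be new is that, once the whole diagonal is shifted, three coefficients suffice for every $n$.

## 4. Special cases

### 4.1. A zero diagonal

Let $K=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $b=(\alpha,\beta)$. Neither diagonal entry is a usable pivot. Algorithm 2 gives

$$
U=\left[\begin{array}{cc|c}\varepsilon&1&\alpha\\0&\varepsilon-\varepsilon^{-1}&\beta-\alpha\varepsilon^{-1}\end{array}\right],
$$

$$
\zeta_2=\Big\lfloor\frac{\alpha-\beta\varepsilon}{1-\varepsilon^2}\Big\rfloor=\alpha-\beta\varepsilon,
\qquad
\zeta_1=\Big\lfloor\frac{\alpha-\zeta_2}{\varepsilon}\Big\rfloor=\beta.
$$

The output $z=(\beta,\alpha)$ is exact. The value $\beta$ is recovered from the linear term of $\zeta_2$, so linear terms cannot be discarded.

### 4.2. Optimal control

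Consider $T$ stages $x_{i+1}\leftarrow\Phi(x_i,u_i)$, with $x_i\in\mathbb R^p$, $u_i\in\mathbb R^q$, stage costs $\ell_i(x_i,u_i)$ and a terminal cost. The bags $\{x_i,u_i,x_{i+1}\}$ form a path, so the Newton-step costs $O(T(p+q)^3)$.

This is the cost of the Riccati recursion, but it holds even when a stagewise control Hessian is singular. For example, take $T=2$, scalar dynamics $x_{i+1}\leftarrow u_i$, and the single cost $x_1u_1$. The control Hessian of the last stage is zero, although $f=u_0u_1$ has the invertible Hessian of Section 4.1.

## 5. Discussion

In exact arithmetic, an arbitrary real symmetric system can be solved with the sparsity pattern of Cholesky factorization, at a constant multiple of its cost. The tree-width bound for the Newton-step is one instance.

We make no claim about floating-point stability. Dividing by a pivot requires its first non-zero coefficient, and finding that coefficient takes an exact zero test.

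## References

Christianson, B. Cheap Newton steps for optimal control problems: automatic differentiation and Pantoja's algorithm. *Optimization Methods and Software*, 10, 1999.

Edelman, A. and Holy, T. E. Jordan algebras, hemiplex numbers, and the Cholesky decomposition of arbitrary symmetric matrices. arXiv:2607.21383, 2026.

El-Mikkawy, M. A fast algorithm for evaluating $n$th order tri-diagonal determinants. *J. Comput. Appl. Math.*, 166, 2004.

Fomin, F. V., Lokshtanov, D., Pilipczuk, M., Saurabh, S., and Wrochna, M. Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. *ACM Trans. Algorithms*, 14, 2018.

Fürer, M., Hoppen, C., and Trevisan, V. Efficient diagonalization of symmetric matrices associated with graphs of small treewidth. arXiv:2109.02515, 2021.

Fürer, M., Hoppen, C., and Trevisan, V. Fast Gaussian elimination for low treewidth matrices. *ESA*, LIPIcs 351, 116:1–116:15, 2025.

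Griewank, A. Direct calculation of Newton steps without accumulating Jacobians. In *Large-Scale Numerical Optimization*. SIAM, 1990.

Khoshfetrat Pakazad, S., Hansson, A., and Andersen, M. S. Distributed primal-dual interior-point methods for solving loosely coupled problems using message passing. arXiv:1502.06384, 2015.

Pantoja, J. F. A. de O. Differential dynamic programming and Newton's method. *Int. J. Control*, 47, 1988.

Pearlmutter, B. A. Fast exact multiplication by the Hessian. *Neural Computation*, 6, 1994.

Rahimi, A. The Hessian of tall-skinny networks is easy to invert. arXiv:2601.06096, 2026.

Rose, D. J. Triangulated graphs and the elimination process. *J. Math. Anal. Appl.*, 32, 1970.

Sergeyev, Ya. D. Numerical computations and mathematical modelling with infinite and infinitesimal numbers. arXiv:1203.3163, 2012.

Solomonik, E. Sparse LDL, LU, and inverse butterfly factorization via tree decomposition. arXiv:2504.20305, 2025.

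Srinivasan, A. and Todorov, E. Graphical Newton. arXiv:1508.00952, 2015.

Srinivasan, A. and Todorov, E. Computing the Newton-step faster than Hessian accumulation. arXiv:2108.01219, 2021.

Vanderbei, R. J. Symmetric quasidefinite matrices. *SIAM J. Optim.*, 5, 1995.

Wilkinson, J. H. Error analysis of direct methods of matrix inversion. *J. ACM*, 8, 1961.

Wright, S. J. Solution of discrete-time optimal control problems on parallel computers. *Parallel Computing*, 16, 1990.

## A. Graphical Newton

This appendix proves Theorem 1 by differentiating one identity. The calculation is the standard one behind Hessian-vector products (Pearlmutter, 1994). Srinivasan and Todorov carry it out vertex by vertex, which is not necessary.

### A.1. Derivative relations

The forward pass and (2) define a $C^1$ map $s(u)=(u,y(u),\lambda(u))$. At $s(u)$, feasibility says that $\nabla_\lambda\mathcal L=h=0$, and (2) says that $\nabla_y\mathcal L=0$. Since $f=\mathcal L\circ s$, the chain rule gives $\nabla f=\nabla_u\mathcal L$. Thus the first identity below holds for all $u$, and the second is its derivative:

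$$
\nabla\mathcal L(s(u))=\begin{bmatrix}\nabla f(u)\\0\\0\end{bmatrix},
\qquad
K\,s'(u)=\begin{bmatrix}\nabla^2f(u)\\0\\0\end{bmatrix}.\tag{5}
$$

### A.2. Newton direction

*Proof of Theorem 1.* The top block of $s'(u)$ is the identity. Every $z$ is therefore uniquely of the form $s'(u)d+w$, where $w$ has zero $u$-part, and then $d=\delta u$. By (5), system (1) becomes

$$
Kw=-(\nabla^2f\,d+\nabla f,\ 0,\ 0).
$$

In a topological order, $J=\partial_yh$ is triangular with diagonal entries $-1$, so it is invertible. The last block row reads $Jw_y=0$, which forces $w_y=0$. The middle row then reads $J^{\mathsf T}w_\lambda=0$, which forces $w_\lambda=0$. Hence $z$ solves (1) exactly when $w=0$ and $\nabla^2f\,d=-\nabla f$. $\square$

## B. KKT complexity

We first show that Algorithm 2 is correct for every real symmetric matrix, and then count its operations.

### B.1. Truncated elimination

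All matrices have entries in the field $\mathbb R(\varepsilon)$. We write $O(\varepsilon^p)$ for a matrix whose entries have no Laurent terms of degree below $p$. Truncation is additive, and $\lfloor a\rfloor=a+O(\varepsilon^2)$.

**Lemma 1 (Simple poles).** *If $S$ is real symmetric and $B=S+\varepsilon I+O(\varepsilon^2)$, then $B$ is invertible and $B^{-1}=O(\varepsilon^{-1})$.*

*Proof.* In a real eigenbasis of $S$, the matrix $(S+\varepsilon I)^{-1}$ is diagonal with entries $1/(\sigma+\varepsilon)=O(\varepsilon^{-1})$. Hence $B=(S+\varepsilon I)(I+O(\varepsilon))$. The second factor has determinant $1+O(\varepsilon)$, so its inverse exists and is $O(1)$. $\square$

**Lemma 2 (Exactness).** *In Algorithm 2 no pivot $U_{kk}$ is zero, and every entry of $U$ and $\zeta$ is a real linear combination of $\varepsilon^{-1},1,\varepsilon$. If $b$ is in the range of $K$, then $Kz=b$.*

*Proof.* Put $U_{kj}=0$ for $j<k$. Let $L$ be unit lower triangular, with $L_{ki}=U_{ik}/U_{ii}$ for $i<k$.

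*Pivots.* Suppose the first $k-1$ pivots are non-zero, so that the first $k$ rows of $L$ and $U$ are defined. In these rows,

$$
\tilde A:=LU=A+O(\varepsilon^2).\tag{6}
$$

On and above the diagonal, this is (3) rearranged. Below the diagonal it follows from the symmetry of $K$, because $\tilde A_{lj}=\sum_{i\le j}U_{il}U_{ij}/U_{ii}=\tilde A_{jl}$ for $j<l\le k$.

By Lemma 1, the leading $k\times k$ block of $\tilde A$ is invertible. Its determinant is $U_{11}\cdots U_{kk}$, so $U_{kk}\ne0$. By induction, all pivots are non-zero and (6) holds in all rows.

*Entries.* Row $k$ of $U=L^{-1}\tilde A$ is row $k$ of $\tilde A$ plus a combination of the rows indexed by $P=\{1,\dots,k-1\}$. It vanishes in the columns $P$, and this determines the combination:

$$
U_{k,:}=\tilde A_{k,:}-\tilde A_{k,P}\,(\tilde A_{P,P})^{-1}\tilde A_{P,:}.
$$

Since $\tilde A=O(1)$, Lemma 1 gives $U=O(\varepsilon^{-1})$.

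*Solution.* Write $U=[R\mid c]$ and $\tilde A=[\tilde K\mid\tilde b]$, and let $D$ be the diagonal matrix of pivots. Equation (4) says that $R\zeta=c+De$ with $e=O(\varepsilon^2)$. Multiplying by $L$ and using $LD=R^{\mathsf T}=O(\varepsilon^{-1})$ gives

$$
\tilde K\zeta=\tilde b+R^{\mathsf T}e=b+O(\varepsilon).\tag{7}
$$

Here $\tilde K=K+\varepsilon I+O(\varepsilon^2)$, so Lemma 1 gives $\zeta=O(\varepsilon^{-1})$. The entries of $U$ and $\zeta$ are truncations, so they contain only the three stated powers.

Finally, write $\zeta=r\varepsilon^{-1}+z+O(\varepsilon)$. The coefficients of $\varepsilon^{-1}$ and $\varepsilon^0$ in (7) give

$$
Kr=0,\qquad Kz+r=b.
$$

If $b$ is in the range of $K$, then $r$ lies in both the kernel and the range. These are orthogonal, so $r=0$ and $Kz=b$. $\square$

In particular, the system is solvable exactly when $r=0$.

### B.2. Tree-structured systems

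What remains is the usual fill-in argument for Cholesky factorization (Rose, 1970).

**Theorem 3 (Symmetric systems).** *Let $K$ be real symmetric of order $n$. Suppose we are given a tree-decomposition on $\{1,\dots,n\}$ with $m$ bags of at most $\kappa$ indices each, in which $i$ and $j$ share a bag whenever $K_{ij}\ne0$. Then $Kz=b$ can be solved, or found to have no solution, in time $O(m\kappa+n\kappa^2)$.*

*Proof.* Root the tree, and let $t_k$ be the highest node whose bag contains $k$. Renumber the indices by non-increasing depth of $t_k$. A breadth-first search does this in time $O(m\kappa)$.

If $k<j$ share a bag, then $j\in\chi(t_k)$. Indeed, $t_k$ and $t_j$ both lie on the path from that bag to the root, and $t_j$ is no deeper than $t_k$. So $t_k$ lies between two bags containing $j$.

It follows by induction on $k$ that $U_{kj}\neq0$ implies $j\in\chi(t_k)$ for $k<j\le n$. For by (3), either $K_{kj}\ne0$, or $U_{ik}U_{ij}\ne0$ for some $i<k$, in which case $k,j\in\chi(t_i)$. In both cases $k$ and $j$ share a bag.

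Store row $k$ as a sorted list indexed by $\chi(t_k)\cup\{n+1\}$. Truncation is additive, so (3) can be evaluated by subtracting the terms $\lfloor U_{ik}U_{ij}/U_{ii}\rfloor$ as soon as row $i$ is complete. Each row updates at most $\kappa$ later rows, each in one scan of length $O(\kappa)$. Thus (3) takes $O(n\kappa^2)$ operations on entries, and (4) takes $O(n\kappa)$.

Each operation has constant cost. By Lemma 2, numerators have exponents in $[-2,2]$, and denominators are non-zero with exponents in $[-1,1]$. A truncated quotient therefore has exponents in $[-3,1]$ and is found by at most five steps of long division. Lemma 2 also gives correctness. $\square$

*Proof of Theorem 2.* In each bag, replace $v$ by the coordinates of $X_v$ and, if $v$ is not an input, those of $\lambda_v$. Every term of $\mathcal L$ depends only on the variables of one bag. Hence Theorem 3 applies to $K=\nabla^2\mathcal L$, with $n\le2N$ and $\kappa\le2(\tau+1)$.

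The local functions have at most $2N$ scalar components, each with at most $\tau+1$ arguments. Evaluating (2) and assembling (1) from their derivatives therefore costs $O(N\tau^2)$. The total is $O(m\tau+N\tau^2)$, which is $O(m\tau^3)$ because $N\le m(\tau+1)$. The statement about Algorithm 1 now follows from Theorem 1. $\square$
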